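\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\id}{id}
\newcommand{\clco}{\overline{\operatorname{co}}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CBC}{\mathcal{CBC}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Optimal localization of solutions of relaxed one-sided Lipschitz algebraic inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solvability theorem of Beyn and Rieger places a solution of a relaxed one-sided Lipschitz
inclusion in a ball, which is determined by one element of the image at an initial guess.
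It is shown that a single solution lies in the balls of all elements at once, and that their
intersection, with the initial guess removed, is the smallest possible localization.
This holds for compact-valued mappings on any Hilbert space, without weak continuity or
boundedness assumptions. For noncompact images, the localization persists for every compact subset
of the image with an arbitrarily small loss in the constant, and both restrictions are necessary.
The proof also yields an iteration that converges linearly for every Lipschitz constant.
\end{abstract}

\section{Introduction and notation}

A solvability theorem is most useful when it also says where a solution is to be found.
This paper determines how precisely a solution of the algebraic inclusion
\begin{equation}\label{basic}
\bar y\in F(x)
\end{equation}
can be located from one evaluation of $F$, if $F$ is relaxed one-sided Lipschitz (ROSL) with a
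constant $l<0$. The ROSL property is due to Donchev \cite{D96}. Surjectivity results for such
mappings, under various hypotheses, can be found in \cite{D02,D04,DG}.

For upper semicontinuous mappings on $\R^d$ with compact convex images, it was shown in \cite{BR10}
that a solution exists within distance $\dist(\bar y,F(\tilde x))/|l|$ of any initial guess $\tilde x$.
Beyn and Rieger \cite[Theorem 1]{BR} then confined a solution to the smaller ball
\begin{equation}\label{ball}
B\Big(\tilde x+\frac{1}{2l}(\bar y-\tilde y),\frac{1}{2|l|}|\bar y-\tilde y|\Big),
\end{equation}
where $\tilde y$ is the element of $F(\tilde x)$ nearest to $\bar y$. Any other
$\tilde y\in F(\tilde x)$ may be used as well (see \cite[Theorem 2]{EMR}), but the solution obtained
depends on this choice. Rieger and Weth \cite[Theorem 9]{RW} extended the result to separable Hilbert
spaces by Galerkin approximation. They need the ROSL inequality only relative to
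$(\tilde x,\tilde y)$, but $F$ must be bounded on a ball and upper hemicontinuous along \emph{weakly}
convergent sequences. In infinite dimensions, this excludes even the Lipschitz mapping
$F(x)=B(-2x,|x|)$. Eberhard, Mordukhovich and Rieger \cite{EMR} showed that the \emph{union} of the
balls \eqref{ball} over $\tilde y\in F(\tilde x)$ contains every solution, and derived a formula for
the solution set.

Theorem \ref{main} below shows that the \emph{intersection} of these balls contains a solution,
and that each of its points other than $\tilde x$ is the only solution of some inclusion with
the same data. The localization is therefore optimal. Already in $\R^d$ with $d>1$, the gain in volume
over \eqref{ball} is unbounded (Example \ref{needle}). The theorem is proved in arbitrary Hilbert spaces
under a continuity assumption along lines. If the images are not compact, the intersection
is taken over any compact subset of $F(\tilde x)$, and $l$ is replaced with any $l'\in(l,0)$.
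Example \ref{limits} shows that neither modification can be avoided.
One of the estimates in the proof leads to Proposition \ref{solver}, which provides a linearly convergent
solver for $L$-Lipschitz mappings without the condition $L<2|l|$ of \cite[Proposition 5]{BR} and
\cite[Proposition 16]{RW}.

\bigskip

Throughout, $H\neq\{0\}$ is a real Hilbert space with norm $|\cdot|$ and inner product
$\langle\cdot,\cdot\rangle$. The symbols $B(x,R)$, $\clco$ and $\CBC(H)$ stand for a closed ball,
the closed convex hull and the family of nonempty closed bounded convex subsets of $H$.
For $A,A'\in\CBC(H)$ and $p\in H$, put
\[\dist(A,A'):=\sup_{a\in A}\inf_{a'\in A'}|a-a'|,\quad \|A\|:=\sup_{a\in A}|a|,\quad
\sigma(p,A):=\max_{a\in A}\langle p,a\rangle,\]
and let $\Proj(y,A)$ be the point of $A$ nearest to $y$.

Let $U\subset H$. A mapping $F:U\to\CBC(H)$ is $L$-Lipschitz if $\dist(F(x),F(x'))\le L|x-x'|$ for all
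$x,x'\in U$. It is $l$-ROSL if for all $x,x'\in U$ and $y\in F(x)$, some $y'\in F(x')$ satisfies
$\langle y-y',x-x'\rangle\le l|x-x'|^2$. Equivalently,
\begin{equation}\label{rosl}
\sigma(x-x',F(x))\le\sigma(x-x',F(x'))+l|x-x'|^2\quad\text{for all }x,x'\in U.
\end{equation}
A mapping $F:H\to\CBC(H)$ is called radially upper hemicontinuous (ruhc) if
\[\limsup_{t\downarrow0}\sigma(p,F(x-tp))\le\sigma(p,F(x))\quad\text{for all }x,p\in H.\]
This is the case if $F$ is upper semicontinuous (usc), i.e.\ $\dist(F(x'),F(x))\to0$ as $x'\to x$.
It is also the case if $F$ is compactly upper hemicontinuous (c-uhc) in the sense of \cite{RW}, i.e.\
$\limsup_n\sigma(p,F(x_n))\le\sigma(p,F(x))$ for all $p$ whenever $x_n\rightharpoonup x$.
The solution set of \eqref{basic} is denoted by $S_F(\bar y)$.

\section{Optimal localization for ROSL algebraic inclusions}

Fix $\tilde x,\bar y\in H$. For $l<0$ and a nonempty set $C\subset H$, define
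\[K_l(C):=\{x\in H:\ \langle\bar y-\tilde y,x-\tilde x\rangle\le l|x-\tilde x|^2\ \text{for all }\tilde y\in C\}.\]
Completing the square shows that $K_l(C)$ is the intersection of the balls \eqref{ball} over all
$\tilde y\in C$. The main result reads as follows.

\begin{theorem}\label{main}
Let $l<0$, and let $F:H\to\CBC(H)$ be ruhc and $l$-ROSL. Then $S_F(\bar y)$ is nonempty, closed and
bounded, and the following statements hold.
\begin{itemize}
\item[a)] If $F$ has compact images or is c-uhc, then
\[S_F(\bar y)\cap K_l(F(\tilde x))\neq\emptyset.\]
\item[b)] Without further assumptions on $F$,
\[S_F(\bar y)\cap K_{l'}(C)\neq\emptyset\]
for every nonempty compact set $C\subset F(\tilde x)$ and every $l'\in(l,0)$.
\item[c)] Conversely, for every $C\in\CBC(H)$ and every $z\in K_l(C)\setminus\{\tilde x\}$, there is an ruhc and
$l$-ROSL mapping $G:H\to\CBC(H)$ with $G(\tilde x)=C$ and $S_G(\bar y)=\{z\}$.
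If $C$ is compact, then $G$ is usc and has compact images.
\end{itemize}
\end{theorem}

Suppose that $C$ is compact and convex and $\bar y\notin C$. By a) and c), a subset of $H$ contains a
solution of \eqref{basic} for every usc, compact-valued and $l$-ROSL mapping with $F(\tilde x)=C$
if and only if it contains $K_l(C)\setminus\{\tilde x\}$.

The work lies in statement b). The right-hand side is moved from $\tilde y$ to $\bar y$, and a solution
for a Lipschitz approximation of $F$ is carried along. The return from the approximation to $F$ rests on
Lemma \ref{stability}, an estimate that does not involve any Lipschitz constant and takes the place
of compactness. All steps are continuous in $\tilde y$, so that $\tilde y$ can be chosen by a fixed point
argument at the end.

In the following five lemmas, $F:H\to\CBC(H)$ is ruhc and $(-1)$-ROSL. The first one adapts
standard arguments for monotone operators, in particular that of Minty \cite{Minty};
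compare also \cite[Lemma 4]{EMR}.

\begin{lemma}\label{regularity}
\begin{itemize}
\item[a)] For every compact $X\subset H$, there is some $\rho>0$ such that $F$ is bounded on $X+B(0,\rho)$.
\item[b)] Let $\|F(\cdot)\|\le M$ on $B(a,r)$, let $0<\eps\le r$, and let $b\in\clco F(B(a,\eps))$. Then for every
$z\in B(a,r)$, there is some $y\in F(z)$ with $\langle y-b,z-a\rangle\le2M\eps$.
\item[c)] We have $F(a)=\bigcap_{\eps>0}\clco F(B(a,\eps))$ for all $a\in H$. In particular, the graph of $F$ is closed.
\end{itemize}
\end{lemma}

\begin{proof}
a) Otherwise there are $x_n\to a\in X$ and $y_n\in F(x_n)$ with $|y_n|\to\infty$. For every $p\in H$, the ROSL
property at the points $x_n$ and $a-p$ gives
\[\langle y_n,p\rangle\le|y_n||x_n-a|+\|F(a-p)\|\,|x_n-a+p|.\]
By the uniform boundedness principle, the vectors $y_n/(1+|y_n||x_n-a|)$ are bounded. But their norms tend to infinity.

b) For $x\in B(a,\eps)$ and $w\in F(x)$, there is some $y\in F(z)$ with $\langle w-y,x-z\rangle\le0$. Hence
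\[\langle w,a-z\rangle\le\sigma(a-z,F(z))+2M\eps.\]
This inequality extends to all $w\in\clco F(B(a,\eps))$, and $w=b$ gives the claim.

c) Let $b$ belong to the intersection, and let $p\in H$. For small $t>0$, apply b) with $z=a-tp$ and let
$\eps\to0$ to obtain $\langle b,p\rangle\le\sigma(p,F(a-tp))$. Since $F$ is ruhc,
$\langle b,p\rangle\le\sigma(p,F(a))$ for all $p$, so that $b\in F(a)$. The other inclusion is obvious.
\end{proof}

If $U\subset H$ and $\|F(\cdot)\|\le M$ on $U+B(0,\eps)$, define $F_\eps:U\to\CBC(H)$ by
\[\sigma(p,F_\eps(x)):=\frac1\eps\int_0^\eps s_r(x,p)\,dr,\qquad s_r(x,p):=\sup_{|u|\le r}\sigma(p,F(x+u)).\]
This is a support function, because $s_r(x,p)$ is nondecreasing in $r$, sublinear in $p$ and bounded in
modulus by $M|p|$. Clearly,
\begin{equation}\label{sandwich}
F(x)\subset F_\eps(x)\subset\clco F(B(x,\eps))\subset B(0,M),
\end{equation}
and $F_\eps$ is $(-1)$-ROSL by \eqref{rosl}. If $\Delta:=|x-x'|\le\eps$, then
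$s_r(x',p)\le s_{r+\Delta}(x,p)$ for $r\le\eps-\Delta$, so that the integrals at $x'$ and $x$ differ by at most
$2M\Delta|p|$. For $\Delta>\eps$ this bound is trivial. Hence $F_\eps$ is $(2M/\eps)$-Lipschitz.

The next lemma controls the defect after one explicit step. For single-valued mappings and $\eta=0$,
it is the classical estimate of Zarantonello \cite{Z}. For multivalued mappings, the Lipschitz and the
ROSL property select different elements of an image. They will therefore be applied one after the
other, by way of an auxiliary point.

\begin{lemma}\label{step}
Let $G:U\to\CBC(H)$ be $(-\mu)$-ROSL and $L$-Lipschitz with $0<\mu\le L$. Let $x\in U$, $y,\eta\in H$,
$h>0$ and $v:=\Proj(y,G(x))-y$. Assume either that $U=H$, or that $L\ge\mu+1$, $h\le1$ and
$B(x,2\sqrt h|v|)\subset U$. Then
\begin{equation}\label{defect}
\dist(y-\eta,G(x+hv))^2\le(1-2\mu h)|v|^2+2\langle\eta,v\rangle+(|\eta|+Lh|v|)^2.
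\end{equation}
\end{lemma}

\begin{proof}
The case $v=0$ is trivial, so let $v\ne0$. Set
\[x':=x+hv,\quad y':=y-\eta,\quad v':=\Proj(y',G(x'))-y',\quad E:=|\eta|+Lh|v|.\]
The right-hand side of \eqref{defect} is at least $(|v|-E)^2+2(L-\mu)h|v|^2$. We may thus assume that
$|v'|^2>2(L-\mu)h|v|^2$, and in particular $v'\neq0$. Define
\[w:=x'-h\frac{|v|^2}{|v'|^2}v'.\]
Under the second set of assumptions, $|w-x'|\le\sqrt h|v|$, so that $w\in U$ in either case. Expanding
the square shows that
\[|w-x|=h\frac{|v|}{|v'|}|v-v'|.\]
Since $y+v\in G(x)$, there is some $y_1\in G(w)$ with $|y_1-y-v|\le L|w-x|$. The ROSL property at $w$ and
$x'$ yields some $y_2\in G(x')$ with $\langle y_2-y_1,v'\rangle\le-\mu h|v|^2$. By the variational
characterization of the projection,
\begin{align*}
|v'|^2\le\langle y_2-y',v'\rangle
&\le\langle v+\eta,v'\rangle+Lh|v||v-v'|-\mu h|v|^2\\
&\le\langle v,v'\rangle+\langle\eta,v\rangle+E|v-v'|-\mu h|v|^2.
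\end{align*}
Now \eqref{defect} follows from $2\langle v,v'\rangle=|v|^2+|v'|^2-|v-v'|^2$ and $2E|v-v'|\le E^2+|v-v'|^2$.
\end{proof}

To keep track of the dependence on $\tilde y$, let $T$ be a compact metric space, and let $\X$ be the Banach
space of continuous functions $T\to H$ with the maximum norm $\|\cdot\|_\infty$.
Formulas involving elements of $\X$ are to be read pointwise on $T$. For instance, $b\in F(a)$ means
$b(t)\in F(a(t))$ for all $t$, and $|a|$ is the function $t\mapsto|a(t)|$.

\begin{lemma}\label{correction}
Let $G:U\to\CBC(H)$ be Lipschitz and $(-\mu)$-ROSL, and let $0<\nu<\mu$. Let $a,b\in\X$ with $a\in U$, and
put $\Delta:=\dist(b,G(a))$. If $B(a,\Delta/\nu+\rho)\subset U$ for some constant $\rho>0$, then there is some
$z\in\X$ with $b\in G(z)$ and $|z-a|\le\Delta/\nu$.
\end{lemma}

\begin{proof}
Let $L\ge\mu+1$ be a Lipschitz constant of $G$. Choose $h\in(0,1]$ so small that
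\[\nu h<1,\qquad 1-2\mu h+L^2h^2\le(1-\nu h)^2,\qquad 2\sqrt h\max_T\Delta\le\rho.\]
Put $z_0:=a$, $v_k:=\Proj(b,G(z_k))-b$ and $z_{k+1}:=z_k+hv_k$. By induction and Lemma \ref{step} with
$\eta=0$, these functions are well-defined and satisfy $|v_k|\le(1-\nu h)^k\Delta$ and $|z_k-a|\le\Delta/\nu$.
They are continuous by Proposition \ref{projection} in the Appendix. Hence $(z_k)$ converges in $\X$, and the limit has
the stated properties.
\end{proof}

\begin{lemma}\label{stability}
For all $M,\delta>0$, there is some $\eps\in(0,\delta]$ with the following property. If $a,b\in\X$ satisfy
$\|F(\cdot)\|\le M$ on $B(a,6\delta)$ and $b\in\clco F(B(a,\eps))$, then there is some $z\in\X$ with
$b\in F(z)$ and $|z-a|\le6\delta$.
\end{lemma}

\begin{proof}
Put $D:=2M$ and $q:=\delta^3/(16D^2)$. Choose $m,n\in\N$ with $2^m\ge D/\delta$ and $nq\ge D$, and define
\[\lambda_j:=2^{m+n-j}\quad(0\le j\le m+n),\qquad\eps(\delta):=\min\Big\{\delta,\frac{\delta^2}{2D\lambda_0}\Big\}.\]

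\emph{Step 1: If $\|F(\cdot)\|\le M$ on $B(a,5\delta)$ and $b\in\clco F(B(a,\eps(\delta)))$, then for every
$\eps'\in(0,\delta]$, there is some $z\in\X$ with $b\in\clco F(B(z,\eps'))$ and $|z-a|\le3\delta$.}

Let $G:=F_{\eps'}$ on $U:=a(T)+B(0,4\delta)$. We construct $z_0,\dots,z_{m+n}\in\X$ such that the functions
$u_j:=\lambda_j(z_j-a)$ satisfy
\begin{equation}\label{penalty}
b+u_j\in G(z_j)\quad\text{and}\quad|u_j|\le\max\{\delta,D-jq\}.
\end{equation}
The function $z_j$ is obtained from Lemma \ref{correction} for the $(-1-\lambda_j)$-ROSL mapping
$G-\lambda_j\id$, the right-hand side $b-\lambda_ja$, and the constants $\nu=\lambda_j$ and $\rho=\delta$.

For $j=0$, start at $a$. The defect is $\dist(b,G(a))\le D$, and $D/\lambda_0\le\delta$. Hence the lemma applies and gives
$|u_0|\le D$.

Suppose that \eqref{penalty} holds for some $j<m+n$. Then $|u_j|\le\lambda_{j+1}\delta$, because
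$\lambda_{j+1}\ge2^m$ if $j<n$, and $|u_j|\le\delta$ if $j\ge n$. To construct $z_{j+1}$, start at $z_j$. The defect is
\[\Delta_j:=\dist(b+\tfrac12u_j,G(z_j))\le\tfrac12|u_j|,\]
so that $|z_j-a|+\Delta_j/\lambda_{j+1}\le|u_j|/\lambda_{j+1}\le\delta$. Again the lemma applies, and
\begin{equation}\label{halving}
|u_{j+1}|\le\tfrac12|u_j|+\Delta_j\le|u_j|.
\end{equation}
This proves \eqref{penalty} for $j+1$ at all points of $T$ where $|u_j|\le\delta$. At any other point,
$\delta<|u_j|\le D-jq$, and Lemma \ref{regularity} b) provides some $y\in F(z_j)\subset G(z_j)$ with
\[\langle y-b,u_j\rangle\le\lambda_0D\eps(\delta)\le\tfrac12|u_j|^2.\]
The segment from $b+u_j$ to $y$ lies in $G(z_j)$ and has length at most $D$. With
$\theta:=|u_j|^2/(4D^2)\in[0,1]$, it follows that
\begin{align*}
\Delta_j^2\le\big|\tfrac12u_j+\theta(y-b-u_j)\big|^2
&\le\tfrac14|u_j|^2-\tfrac12\theta|u_j|^2+\theta^2D^2\\
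&=\tfrac14|u_j|^2\Big(1-\frac{|u_j|^2}{4D^2}\Big).
\end{align*}
Thus $\Delta_j\le\frac12|u_j|-q$, and \eqref{halving} gives $|u_{j+1}|\le|u_j|-q$. The induction is complete.

Since $\lambda_{m+n}=1$, we have $|z_{m+n}-a|\le\delta$ and $\dist(b,G(z_{m+n}))\le\delta$.
Lemma \ref{correction} for $G$ with $\nu=\frac12$ and $\rho=\delta$ yields some $z\in\X$ with $b\in G(z)$ and
$|z-a|\le3\delta$. By \eqref{sandwich}, this proves Step 1.

\emph{Step 2: The number $\eps:=\eps(\delta)$ has the required property.}

Put $\delta_k:=2^{-k}\delta$ and $a_0:=a$. Repeated application of Step 1 produces $a_k\in\X$ with
\[b\in\clco F(B(a_k,\eps(\delta_k)))\quad\text{and}\quad|a_{k+1}-a_k|\le3\delta_k.\]
Each application is legitimate, because $|a_k-a|\le6\delta-6\delta_k$ and hence $B(a_k,5\delta_k)\subset B(a,6\delta)$.
The sequence converges to some $z\in\X$ with $|z-a_k|\le6\delta_k$ for all $k$. Therefore
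$b\in\clco F(B(z,7\delta_k))$ for all $k$, and $b\in F(z)$ by Lemma \ref{regularity} c).
\end{proof}

The ball \eqref{ball} now arises from an energy inequality for a damped variant of
Moreau's catching-up scheme \cite{Moreau}.

\begin{lemma}\label{transport}
Let $x,y,g\in\X$ and $\rho>0$ be such that $y\in F(x)$, $\|g\|_\infty\le\rho$, and $F$ is bounded on
$x(T)+B(0,3\rho)$. Then for every $\gamma>0$, there is some $x'\in\X$ with
\[y-g\in F(x')\quad\text{and}\quad|x'-x-\tfrac12g|\le\tfrac12|g|+\gamma.\]
\end{lemma}

\begin{proof}
We may assume $\gamma\le\rho$. Let $M>0$ be a bound for $F$ on the given set, and take $\eps$ from Lemma \ref{stability} with
$\delta:=\gamma/12$. Let $G:=F_\eps$ on $U:=x(T)+B(0,2\rho)$, and let $L\ge2$ be a Lipschitz constant of $G$.
Let $N\in\N$ be so large that $h:=N^{-1/2}$ satisfies $L^2h\le\frac1{10}$. Put $x_0:=x$ and
\[y_k:=y-\tfrac kNg,\qquad v_k:=\Proj(y_k,G(x_k))-y_k,\qquad x_{k+1}:=x_k+hv_k.\]
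We claim that for $0\le n\le N$, we have $x_n\in U$, and $w_n:=x_n-x$ satisfies
\begin{equation}\label{energy}
\frac1{2h}|v_n|^2+(1-L^2h)|w_n|^2\le\langle g,w_n\rangle+h|g|^2.
\end{equation}
This is clear for $n=0$, as $v_0=w_0=0$. Since $h\le\frac1{40}$, inequality \eqref{energy} implies
\begin{equation}\label{apriori}
|w_n|\le\tfrac32\rho\quad\text{and}\quad|v_n|\le2\sqrt h\rho,
\end{equation}
and thus $B(x_n,2\sqrt h|v_n|)\subset U$. If the claim holds for all $k<n$, then Lemma \ref{step} with
$\eta=g/N=h^2g$ is therefore applicable at these indices. It gives
\[|v_{k+1}|^2\le|v_k|^2-2h(1-L^2h)|v_k|^2+2h^2\langle g,v_k\rangle+2h^4|g|^2.\]
Sum over $k<n$ and divide by $2h$. As $nh^2\le1$, the vector $w_n=h\sum_{k<n}v_k$ satisfies
$|w_n|^2\le\sum_{k<n}|v_k|^2$, and \eqref{energy} follows.

The function $x_N$ is continuous by Proposition \ref{projection}. By \eqref{energy} and \eqref{apriori},
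\[|w_N-\tfrac12g|^2\le\tfrac14|g|^2+3L^2h\rho^2\quad\text{and}\quad\dist(y-g,G(x_N))\le2\sqrt h\rho.\]
For sufficiently large $N$, Lemma \ref{correction} with $\nu=\frac12$ thus provides some $a\in\X$ with
\[y-g\in G(a)\subset\clco F(B(a,\eps))\quad\text{and}\quad|a-x-\tfrac12g|\le\tfrac12|g|+\tfrac12\gamma.\]
Since $B(a,6\delta)\subset B(x,2\rho)$, Lemma \ref{stability} yields some $x'\in\X$ with $y-g\in F(x')$ and
$|x'-a|\le\frac12\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Passing to the mapping $(F(\tilde x+\cdot)-\bar y)/|l|$, we may assume that $\tilde x=\bar y=0$ and $l=-1$.
The set $S:=S_F(0)$ is closed by Lemma \ref{regularity} c). By \eqref{rosl},
\begin{equation}\label{solutions}
|x-x'|^2\le\sigma(x-x',F(x'))\quad\text{for all }x\in S,\ x'\in H,
\end{equation}
so that $S\subset B(0,\|F(0)\|)$. Statement b) will imply $S\neq\emptyset$.

\emph{Statement b).} The closed convex hull of $C$ is compact and contained in $F(0)$, so we may assume that $C$ is convex.
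Take $T:=C$, let $e\in\X$ be the function $e(c):=c$, and fix $\gamma>0$. The set
\[Z:=\{(\tau,x)\in[0,1]\times\X:\ (1-\tau)e\in F(x)\}\]
is closed and contains $(0,0)$. Write $(\tau,x)\preceq(\tau',x')$ if $\tau\le\tau'$ and
\[|x'-x-\tfrac12(\tau'-\tau)e|\le(\tau'-\tau)(\tfrac12|e|+\gamma).\]
This is a closed partial order on $Z$, and it implies $\|x'-x\|_\infty\le(\tau'-\tau)(\|C\|+\gamma)$.
Hence every nonempty chain converges as $\tau$ tends to its supremum over the chain, and the limit is an upper bound.
By Zorn's lemma, there is a maximal element $(\tau,x)\succeq(0,0)$.

By Lemma \ref{regularity} a), $F$ is bounded on $x(C)+B(0,3\rho)$ for some $\rho>0$. If $\tau<1$, choose
$s\in(0,1-\tau]$ with $s\|C\|\le\rho$. Lemma \ref{transport} with $y=(1-\tau)e$, $g=se$ and $s\gamma$ in place
of $\gamma$ then yields an element $(\tau+s,x')\succeq(\tau,x)$ of $Z$, which is impossible. Thus $\tau=1$. In
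other words, $x:C\to S$ is a continuous function with $|x(c)-\frac12c|\le\frac12|c|+\gamma$, so that
\[|x(c)|^2-\langle c,x(c)\rangle\le\gamma\|C\|+\gamma^2\quad\text{for all }c\in C.\]

We now solve a variational inequality of Hartman--Stampacchia type \cite{HS} on $C$. By Schauder's theorem,
the mapping $c\mapsto\Proj(c-x(c),C)$ has a fixed point $c^*\in C$. The solution $\bar x:=x(c^*)$ satisfies
$\langle c-c^*,\bar x\rangle\ge0$ for all $c\in C$, and hence
\[|\bar x|^2-\langle c,\bar x\rangle\le\gamma\|C\|+\gamma^2\quad\text{for all }c\in C.\]
If $0\in S$, then b) is trivial. Otherwise $r:=\dist(0,S)>0$, and $\gamma$ can be chosen such that
$\gamma\|C\|+\gamma^2\le(1+l')r^2$. Then $-\langle c,\bar x\rangle\le l'|\bar x|^2$ for all $c\in C$, i.e.\ $\bar x\in K_{l'}(C)$.

\emph{Statement a).} Let $x_n\in S$ with $x_n\rightharpoonup x$. If $F(x)$ is compact, then
$\sigma(x_n-x,F(x))\to0$, so that $x_n\to x$ by \eqref{solutions}, and $x\in S$. If $F$ is c-uhc, then
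$\sigma(p,F(x))\ge0$ for all $p$, and again $x\in S$. In both cases the bounded set $S$ is weakly sequentially compact,
and hence weakly compact by the Eberlein--\v Smulian theorem. Consider the weakly closed sets $S\cap K_{l'}(C)$ with
$l'\in(-1,0)$ and $C\subset F(0)$ finite and nonempty. By b), they have the finite intersection property.
Their intersection $S\cap K_{-1}(F(0))$ is therefore nonempty.

\emph{Statement c).} Let $\Pi(x)\in\CBC(H)$ be the set of minimizers of $\langle\cdot,x\rangle$ over $C$. Then
$\Pi(0)=C$, and $\langle c-c',x-x'\rangle\le0$ for all $c\in\Pi(x)$ and $c'\in\Pi(x')$. If $x_n\to x$ and
$c_n\in\Pi(x_n)$, then the limit of every weakly convergent subsequence of $(c_n)$ lies in $\Pi(x)$. Hence $\Pi$ is ruhc,
and it is usc with compact images if $C$ is compact.

Choose $c\in\Pi(z)$ and write $c=\alpha z+w$ with $w\perp z$. As $z\in K_{-1}(C)$, we have $\alpha\ge1$. Define
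\[G(x):=\Pi(x)-\alpha x-\frac{\langle z,x\rangle w-\langle w,x\rangle z}{|z|^2}.\]
This mapping has the same continuity and compactness properties as $\Pi$. Moreover, $G(0)=C$ and $0\in\Pi(z)-c=G(z)$.
The last term is skew-symmetric, so that $\langle y-y',x-x'\rangle\le-|x-x'|^2$ for \emph{all}
$y\in G(x)$ and $y'\in G(x')$. Thus $G$ is $(-1)$-ROSL, and $z$ is the only solution.
\end{proof}

\begin{remark}\label{consequences}
Taking $C=\{\tilde y\}$ and letting $l'\downarrow l$ in b) shows that
\[\dist\Big(\tilde x+\frac1{2l}(\bar y-\tilde y),S_F(\bar y)\Big)\le\frac{|\bar y-\tilde y|}{2|l|}
\quad\text{for all }\tilde y\in F(\tilde x).\]
In this form, the estimate of \cite{BR} holds for all ruhc and $l$-ROSL mappings $F:H\to\CBC(H)$ with no
loss in the constant. In particular, $\dist(\tilde x,S_F(\bar y))\le\dist(\bar y,F(\tilde x))/|l|$.
Whether a single closed ball \eqref{ball} always contains a solution in this generality is not decided here.
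For single-valued $F$, Theorem \ref{main} contains the Minty--Browder theorem on the surjectivity of strongly monotone
hemicontinuous operators on $H$.
\end{remark}

In both of the following examples, $\tilde x=\bar y=0$, $l=-1$, and $e$ is a unit vector. The first one compares
$K_l(F(\tilde x))$ with the smallest of the balls \eqref{ball}.

\begin{example}\label{needle}
Let $F(0)=B((r+\Delta)e,r)$ with $r,\Delta>0$, so that the defect is $\Delta$. The ball of \cite{BR} is
$B(\frac12\Delta e,\frac12\Delta)$. A point $x\neq0$ that makes the angle $\varphi$ with $e$ belongs to $K_{-1}(F(0))$
if and only if
\[|x|\le(r+\Delta)\cos\varphi-r.\]
This implies $|x|\le\Delta$ and $\cos\varphi\ge r/(r+\Delta)$, and hence $\sin^2\varphi\le2\Delta/r$.
So $K_{-1}(F(0))$ lies within distance $\Delta\sqrt{2\Delta/r}$ of the segment from $0$ to $\Delta e$.
In $\R^d$, it occupies a fraction $O((\Delta/r)^{(d-1)/2})$ of the volume of the ball.
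\end{example}

The second example shows that in every infinite-dimensional Hilbert space, statement b) becomes false
if $C$ may be noncompact or if $l'=l$, even for Lipschitz mappings.

\begin{example}\label{limits}
Let $V\subset H$ be a closed subspace containing $e$, with unit sphere $\Sigma$ and orthogonal projection $P$.
Given uniformly bounded skew-symmetric operators $A_u$ on $H$, $u\in\Sigma$, define
\[f_u(x):=2e-u-x+A_ux,\qquad F(x):=\clco\{f_u(x):u\in\Sigma\}.\]
Then $F$ is Lipschitz, and it is $(-1)$-ROSL by \eqref{rosl}. We have $C:=F(0)=B(2e,1)\cap V$, and all solutions
satisfy $0<|x|\le3$ by \eqref{solutions}. If $Px=s\bar u$ with $s>0$ and $\bar u\in\Sigma$, then
\begin{equation}\label{exposed}
\langle f_u(x),x\rangle=\Big(\min_{c\in C}\langle c,x\rangle-|x|^2\Big)+\frac s2|u-\bar u|^2\quad\text{for all }u\in\Sigma.
\end{equation}

\emph{(i) Compactness of $C$ is needed.} Let $V=H$. By Proposition \ref{retraction}, there is a Lipschitz mapping
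$Q:e^\perp\to e^\perp$ such that $|Q(\xi)|\ge\frac12$ for all $\xi$, and $Q(\xi)=\xi$ for $|\xi|\ge\frac12$. Write
$u\in\Sigma$ as $u=u_0e+u'$ with $u'\perp e$, and put
\[r(u):=2u_0-1=\min_{c\in C}\langle c,u\rangle,\qquad J_u\xi:=\langle u',\xi\rangle e-u_0\xi\quad(\xi\perp e).\]
Then $J_u\xi\perp u$, $|J_u\xi|\ge|u_0||\xi|$ and $J_uu'=e-u_0u$. Let $b(u):=2J_u(Q(u')-u')/r(u)$ for
$u_0\ge\sqrt3/2$, and $b(u):=0$ otherwise. The two formulas agree at $u_0=\sqrt3/2$, so that $b$ is bounded and Lipschitz.
With $A_ux:=\langle u,x\rangle b(u)-\langle b(u),x\rangle u$, we obtain
\begin{equation}\label{nozero}
|f_u(r(u)u)|=|2J_uQ(u')|\ge\tfrac12\quad\text{whenever }r(u)\ge0.
\end{equation}
Suppose that there are $l_n\downarrow-1$ and $x_n\in S_F(0)\cap K_{l_n}(C)$. Write $x_n=s_n\bar u_n$ with $0<s_n\le3$ and
$\bar u_n\in\Sigma$. Then $r(\bar u_n)\ge|l_n|s_n>0$. Choose finite convex combinations
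$\sum_i\alpha_{ni}f_{u_{ni}}(x_n)$ that tend to zero. Dividing \eqref{exposed} by $s_n$ gives
\[\big(r(\bar u_n)-s_n\big)+\tfrac12\sum_i\alpha_{ni}|u_{ni}-\bar u_n|^2\to0.\]
The first summand is at least $-3(1+l_n)$, so both summands tend to zero. As $f_u(x)$ is Lipschitz in $(u,x)$ on
$\Sigma\times B(0,3)$, it follows that $f_{\bar u_n}(r(\bar u_n)\bar u_n)\to0$, contrary to \eqref{nozero}.
Hence $S_F(0)\cap K_{l'}(F(0))=\emptyset$ for all $l'$ close to $-1$.

\emph{(ii) The condition $l'>l$ is needed.} Let $V$ be a plane, so that $C$ is compact, and let $\beta\in V$ be neither
parallel nor orthogonal to $e$. The equation
\begin{equation}\label{planar}
\frac z{|z|}+z+\langle\beta,z\rangle\beta=2e,\qquad z\in V\setminus\{0\},
\end{equation}
has at most one solution, because its left-hand side is strictly monotone. No multiple of $e$ solves it.
Hence there is some $u^*\in\Sigma\setminus\{e\}$ such that any solution is a positive multiple of $u^*$.
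Embed $L^2(0,2)$ isometrically in $V^\perp$. For $u\neq u^*$, let $w_u$ be the indicator function of $(0,|u-u^*|)$, scaled to
norm one, and let $w_{u^*}:=0$. Then $u\mapsto w_u$ is weakly continuous. Put
$A_ux:=\langle\beta,x\rangle w_u-\langle w_u,x\rangle\beta$.

Suppose that $x\in S_F(0)\cap K_{-1}(C)$. Then $\min_{c\in C}\langle c,x\rangle\ge|x|^2>0$, so that $z:=Px=s\bar u$ with $s>0$.
Choose finite convex combinations $\sum_i\alpha_{ni}f_{u_{ni}}(x)$ that tend to zero. By \eqref{exposed},
$\sum_i\alpha_{ni}|u_{ni}-\bar u|^2\to0$. As $u\mapsto f_u(x)$ is bounded and weakly continuous, $f_{\bar u}(x)=0$. The
components of this equation in $V^\perp$ and $V$ yield
\[x-z=\langle\beta,z\rangle w_{\bar u}\quad\text{and}\quad\bar u+z+|w_{\bar u}|^2\langle\beta,z\rangle\beta=2e.\]
If $\bar u\neq u^*$, then $z$ solves \eqref{planar}, which forces $\bar u=u^*$. If $\bar u=u^*$, then $(1+s)\bar u=2e$, which
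forces $u^*=e$. Both are contradictions, and hence $S_F(0)\cap K_{-1}(C)=\emptyset$.
\end{example}

\section{A numerical solver for arbitrary Lipschitz constants}

In this section, $F:H\to\CBC(H)$ is $l$-ROSL with $l<0$ and $L$-Lipschitz. Note that $L\ge|l|$ by \eqref{rosl}.
The convergence proofs in \cite[Propositions 5 and 10]{BR} and \cite[Proposition 16]{RW} bound the new defect by $L$ times the
distance to a localized solution, and they cover the range $L<2|l|$. Lemma \ref{step} estimates the defect directly,
so that no restriction on $L/|l|$ arises.

\begin{proposition}\label{solver}
Let $x_0,\bar y\in H$ and $0<h<2|l|/L^2$, and put $\kappa:=\sqrt{1+2lh+L^2h^2}<1$. Then the iterates
\[x_{n+1}:=x_n+h\big(\Proj(\bar y,F(x_n))-\bar y\big)\]
converge to some $\bar x\in S_F(\bar y)$. With $\Delta_n:=\dist(\bar y,F(x_n))$, the estimates
\[\Delta_n\le\kappa^n\Delta_0,\qquad\dist(x_n,S_F(\bar y))\le\frac{\kappa^n}{|l|}\Delta_0,\qquad
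|x_n-\bar x|\le\frac{h\kappa^n}{1-\kappa}\Delta_0\]
hold for all $n\ge0$. The rate is smallest for $h=|l|/L^2$, where $\kappa=\sqrt{1-l^2/L^2}$.
\end{proposition}

\begin{proof}
Lemma \ref{step} with $U=H$ and $\eta=0$ gives $\Delta_{n+1}\le\kappa\Delta_n$. This is the first estimate, and the second
follows from Remark \ref{consequences}. Since $|x_{n+1}-x_n|=h\Delta_n$, the sequence converges to a point $\bar x$ that satisfies
the third estimate. Finally, $\dist(\bar y,F(\bar x))\le\Delta_n+L|x_n-\bar x|\to0$.
\end{proof}

\begin{remark}
If $L<2|l|$, the step size $h=1/(2|l|)$ reproduces the rate $L/(2|l|)$ of \cite{BR,RW}. The step size $|l|/L^2$ was proposed in
\cite[Proposition 10]{BR} for $L\le\sqrt2|l|$. For the planar mapping $F(x)=lx+\sqrt{L^2-l^2}\,x^\perp$ of
\cite[Example 7]{BR}, where $x^\perp$ is $x$ rotated by a right angle, and for $\bar y=0$, we have
$|x_{n+1}|^2=(1+2lh+L^2h^2)|x_n|^2$ for every $h$. Hence neither the rate nor the range of step sizes in
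Proposition \ref{solver} can be improved in general.
\end{remark}

\section*{Appendix}

Two known facts were used above.

\begin{proposition}\label{projection}
Let $A,A'\in\CBC(H)$, $a:=\Proj(0,A)$ and $a':=\Proj(0,A')$. If $\dist(A,A')\le\delta$ and $\dist(A',A)\le\delta$, then
$|a-a'|^2\le\delta(|a|+|a'|)$. In particular, $(x,y)\mapsto\Proj(y,G(x))=y+\Proj(0,G(x)-y)$ is continuous if $G$ is Lipschitz.
\end{proposition}

\begin{proof}
We have $\langle a,a-c\rangle\le0$ for all $c\in A$, and hence $\langle a,a-a'\rangle\le\delta|a|$. Likewise,
$\langle a',a'-a\rangle\le\delta|a'|$. Add these inequalities.
\end{proof}

\begin{proposition}[Benyamini and Sternfeld \cite{BS}]\label{retraction}
In every infinite-dimensional normed space, there is a Lipschitz mapping from the closed unit ball onto the unit sphere
that fixes each point of the sphere.
\end{proposition}

\end{document}
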